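\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\EC}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{Limits of Spectral Bounds for Random Quasi-Twisted Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral bounds estimate the minimum distance of a $\lambda$-quasi-twisted code of index $\ell$ and co-index $m$ from the parameters of length $\ell$ codes attached to its eigenspaces. The latest versions, due to Luo et al.\ and to \"Ozkaya, did better than the Jensen bound in simulations on short random codes. In this paper, we ask how much any bound using only these parameters can give for a random code with $r<\ell$ generators. Fix $m\ge2$, $\ell$ and $r$, with $r\geq2$ or $m\leq\ell$, and let the alphabet grow. Almost every code is then MDS, but we construct a second code with the same spectral parameters and minimum distance at most $\max_{1\le k\le m}k(\ell-kr+1)$. We also prove a lower bound that contains the Jensen and generalized spectral bounds, and that reaches this limit whenever the maximum is attained at a divisor of $m$. In this setting, no such bound improves on Jensen's at rates above $1/3$, and the generalized spectral bound exceeds Jensen's exactly at rates up to $1/(m+1)$. Over a fixed alphabet and at rates above $1/3$, the limit is at most $2(\ell-r+1)$ as $m$ grows, provided that the nonlinear irreducible factors of $x^m-\lambda$ have degree $\omega(\log m)$.
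\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

The minimum distance of a constacyclic code is usually estimated from its zeros. For a quasi-twisted (QT) code of length $m\ell$ and index $\ell$, the zeros are replaced by eigenvalues, each of which carries an eigenspace. The dual of an eigenspace is essentially a constituent of the code, and Jensen's bound \cite{J} is computed from the distances of the constituents.

The spectral bounds use the eigenvectors shared by several eigenvalues. They start with the BCH-like bound of Semenov and Trifonov \cite{ST} and the Hartmann--Tzeng-like bound of Zeh and Ling \cite{ZL}. Ezerman et al.\ \cite{ELLOT} allowed any defining set bound, and showed that the Jensen bound is at least as good when all eigenvalues are used together. Luo et al.\ \cite{LELO} combined several sets of eigenvalues of a quasi-cyclic code, and \"Ozkaya \cite{O} extended their result to QT codes as the generalized spectral bound. In the simulations of \cite{LELO,O}, which use short codes with random generator polynomials, this bound compares favourably with Jensen's.

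In this paper, we study how far this line of improvements can go on random codes. The bounds above read a code only through the dimensions and distances of certain codes of length $\ell$. We call these numbers the spectral profile, and we write $d_{Prof}(C)$ for the best lower bound on $d(C)$ that follows from them. Let $C$ have $r<\ell$ random generators, where $m\ge2$, $\ell$ and $r$ are fixed and $r\ge2$ or $m\le\ell$. Our main result, Theorem \ref{main}, says that with probability $1-O(1/q)$ over $\Fq$ we have $d(C)=m(\ell-r)+1$, whereas
\begin{equation}\label{intro eq}
\max_{k\mid m}\,k(\ell-kr+1)\ \le\ d_{Prof}(C)\ \le\ \max_{1\le k\le m}k(\ell-kr+1).
\end{equation}
The right side is at most $(\ell+1)^2/(4r)$, whatever the value of $m$. The term $k=1$ is the Jensen bound, which is therefore optimal among profile bounds at rates above $1/3$. The term $k=m$, when positive, is the generalized spectral bound. For prime $m$ and large characteristic, we show that the larger of these two equals $d_{Prof}(C)$. The other terms on the left come from a new bound, valid for all QT codes with $\gcd(m,q)=1$, which can exceed both by an unbounded factor. Theorem \ref{fixed} gives a limit over any fixed alphabet, for rates above $1/3$ and suitable growing $m$. It covers binary quasi-cyclic codes for almost all prime co-indices.

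For the upper bound, we place a light codeword in an otherwise random code without changing the profile. The difficulty is to control all intersections of eigencodes at once, with a word whose weight is as small as the lower bound allows. We use the link between generic intersections and zero patterns found by Brakensiek, Gopi and Makam \cite{BGM}. Our limits do not apply to bounds that use more than the profile. An example is the block-support bound of \cite{AHS}, which needs the distances of codes of length up to $m(\ell-1)$.

Section \ref{back} fixes the notation and defines the profile. The new lower bound is proven in Section \ref{coset}, and the limits in Section \ref{limits}. Section \ref{examples} compares the bounds on examples and lists the cases left open.

\section{Background}\label{back}

We keep the notation of \cite{O} where possible. Let $m\ge2$ be coprime to the prime power $q$, let $\lambda\in\Fq^*$, and put $R=\Fq[x]/\langle x^m-\lambda\rangle$. Let $\F$ be the splitting field of $x^m-\lambda$ and $\Omega\subseteq\F$ its set of roots. The zero code has distance $\infty$. Extending the field of scalars changes neither the dimension nor the distance of a linear code.

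\subsection{Constacyclic codes}

For $P\subseteq\F^*$, let $\delta_n(P)$ be the least weight of a nonzero polynomial over $\F$ of degree less than $n$ that vanishes on $P$, with $\delta_n(P)=\infty$ if $|P|\ge n$. If $P$ consists of roots of $x^n-\gamma$, this is the distance of the $\gamma$-constacyclic code with zero set $P$. The Singleton bound gives $\delta_n(P)\le|P|+1$ for $|P|<n$. If $P$ consists of $n-1$ distinct roots of $x^n-\gamma$ and $\beta$ is the remaining root, then the code is spanned by $(x^n-\gamma)/(x-\beta)$, so $\delta_n(P)=n$.

A \emph{defining set bound} is a pair $(P,d_P)$ with $\emptyset\ne P\subseteq\Omega$ and $1\le d_P\le\delta_m(P)$.

\subsection{Quasi-twisted codes}

A $\lambda$-QT code of index $\ell$ and co-index $m$ is an $R$-submodule $C\subseteq R^\ell$. We do not require $\ell$ to be minimal. A word $\bc=(c_0(x),\dots,c_{\ell-1}(x))$ is also viewed as the $m\times\ell$ array whose entry $c_{ij}$ is the coefficient of $x^i$ in $c_j(x)$.

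Let $C$ be generated by the rows of a matrix $G$ over $R$. For $\beta\in\Omega$, let $L_\beta\subseteq\F^\ell$ be the row space of $G(\beta)$. This is the constituent of $C$ at $\beta$, with scalars extended to $\F$. For $C\neq\{\mathbf 0\}$, the Jensen bound (\cite{J}, see \cite[Theorem 5]{ELLOT}) can be written as
\begin{equation}\label{Jensen}
d(C)\ge d_J(C):=\min_{\beta\in\Omega}\ d(L_\beta)\,\delta_m\bigl(\{\beta'\in\Omega: d(L_{\beta'})>d(L_\beta)\}\bigr).
\end{equation}
A \emph{random $r$-generator code} is one generated by a uniformly random $G\in R^{r\times\ell}$.

\subsection{Spectral theory for QT codes}

The \emph{eigenspace} of $\beta$ is $\V_\beta=L_\beta^\perp$, and $\beta$ is an \emph{eigenvalue} if $\V_\beta\ne\{\mathbf 0\}$. For $P\subseteq\Omega$, put
\[
\V_P=\bigcap_{\beta\in P}\V_\beta,\qquad L_P=\V_P^\perp=\sum_{\beta\in P}L_\beta,\qquad \EC_P=L_P\cap\Fq^\ell ,
\]
with $\V_\emptyset=\F^\ell$. The code $\EC_P$ is the \emph{eigencode} of $P$. Let $G_P$ be the matrix obtained by stacking the $G(\beta)$ for $\beta\in P$. Its row space is $L_P$ and its right kernel is $\V_P$.

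The Frobenius map sends $L_P$ to $L_{P^q}$, where $P^q=\{\beta^q:\beta\in P\}$. A Frobenius-stable subspace of $\F^\ell$ has a basis in $\Fq^\ell$. Hence
\begin{equation}\label{descent}
\operatorname{Span}_\F(\EC_{P_1}\cap\dots\cap\EC_{P_s})=\bigcap_{i=1}^s\bigcap_{j\ge0}L_{P_i^{q^j}} .
\end{equation}

\begin{thm}[\cite{LELO,O}]\label{GSB}
If $(P_1,d_{P_1}),\dots,(P_s,d_{P_s})$ are defining set bounds with $d_{P_1}\ge\dots\ge d_{P_s}$, then
\begin{equation}\label{spec}
d(C)\ge\min\Bigl\{d_{P_1},\ d_{P_2}\,d(\EC_{P_1}),\ \dots,\ d_{P_s}\,d\Bigl(\bigcap_{i<s}\EC_{P_i}\Bigr),\ d\Bigl(\bigcap_{i\le s}\EC_{P_i}\Bigr)\Bigr\}.
\end{equation}
\end{thm}

We write $d_{Spec}(C)$ for the largest value of the right side, over all $s$ and all defining set bounds.

\begin{defn}
The \emph{spectral profile} of $C$ records the dimension and the minimum distance of $L_P$ for each $P\subseteq\Omega$, and of $\EC_{P_1}\cap\dots\cap\EC_{P_s}$ for each choice of $P_1,\dots,P_s\subseteq\Omega$. Two QT codes in $R^\ell$ with the same profile are \emph{twins}. We set
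\[
d_{Prof}(C):=\min\{d(C'): C'\text{ is a twin of }C\}.
\]
\end{defn}

Thus $d_{Prof}$ is the largest lower bound on the minimum distance that depends only on the profile. In particular, it is at least $d_J$ and at least $d_{Spec}$.

\section{Coset spectral bound for quasi-twisted codes}\label{coset}

Let $C\ne\{\mathbf0\}$ and let $k$ divide $m$. Then $C$ is also a QT code of index $k\ell$, whose constituents are QT codes of co-index $k$. We apply Jensen's argument to the first structure and the row-counting argument of \cite{LELO} to the second.

Let $\Gamma=\{\beta^k:\beta\in\Omega\}$. The sets $K_\gamma=\{\beta\in\Omega:\beta^k=\gamma\}$, for $\gamma\in\Gamma$, are cosets of the group of $k$th roots of unity, and $x^m-\lambda=\prod_{\gamma\in\Gamma}(x^k-\gamma)$. For $1\le a\le k$, we define
\[
B_{\gamma,a}=\bigcap_{P\subseteq K_\gamma,\ \delta_k(P)>a}L_P,\qquad b_\gamma=\min_{1\le a\le k}a\,d(B_{\gamma,a}).
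\]
The set $P=K_\gamma$ always takes part in the intersection. Finally, let
\[
d_k(C)=\min_{\gamma\in\Gamma}\ b_\gamma\,\delta_{m/k}\bigl(\{\gamma'\in\Gamma:b_{\gamma'}>b_\gamma\}\bigr),\qquad d_{Cos}(C)=\max_{k\mid m}d_k(C).
\]

\begin{thm}\label{coset thm}
We have $d(C)\ge d_k(C)$ for every divisor $k$ of $m$. Moreover, $d_1(C)=d_J(C)$ and $d_m(C)\ge d_{Spec}(C)$.
\end{thm}

\begin{proof}
Let $\mathbf0\ne\bc\in C$, and let $\bc^\gamma$ be its remainder modulo $x^k-\gamma$, viewed as a $k\times\ell$ array. Among the $\gamma$ with $\bc^\gamma\ne\mathbf0$, choose one with $b_\gamma$ largest. Suppose that $\bc^\gamma$ has $a$ nonzero rows.

Take $P\subseteq K_\gamma$ with $\delta_k(P)>a$, and take $\bv\in\V_P$. The polynomial $\bc^\gamma(x)\cdot\bv$ has degree less than $k$ and weight at most $a$. It vanishes on $P$, because $\bc^\gamma(\beta)=\bc(\beta)\in L_\beta$ for $\beta\in K_\gamma$. So it is zero. Hence all rows of $\bc^\gamma$ lie in $B_{\gamma,a}$, and $\wt(\bc^\gamma)\ge b_\gamma$.

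The $(i,j)$ entry of $\bc^{\gamma'}$ is $f_{ij}(\gamma')$, where $f_{ij}(y)=\sum_{0\le h<m/k}c_{i+hk,j}\,y^h$. Thus at least $b_\gamma$ of the $f_{ij}$ are nonzero. By the choice of $\gamma$, they vanish at every $\gamma'$ with $b_{\gamma'}>b_\gamma$. Since $\wt(\bc)=\sum_{i,j}\wt(f_{ij})$, we get $\wt(\bc)\ge d_k(C)$.

For $k=1$ we have $b_\beta=d(L_\beta)$, which gives \eqref{Jensen}. For $k=m$ we have $d_m(C)=b_\lambda$. Take defining set bounds as in Theorem \ref{GSB}, fix $1\le a\le m$, and suppose that exactly $i$ of the numbers $d_{P_j}$ exceed $a$. Since $\delta_m(P^q)=\delta_m(P)$, equation \eqref{descent} gives $d(B_{\lambda,a})\ge d(\bigcap_{j\le i}\EC_{P_j})$, where the empty intersection is $\Fq^\ell$. Also $a\ge d_{P_{i+1}}$ if $i<s$. So $a\,d(B_{\lambda,a})$ is at least one of the terms in \eqref{spec}.
\end{proof}

\begin{cor}\label{coset cor}\hfill
\begin{itemize}
\item[i.] If $\dim L_{K_\gamma}=\sum_{\beta\in K_\gamma}\dim L_\beta$ for all $\gamma\in\Gamma$, then $d_k(C)\ge k\min_\gamma d(L_{K_\gamma})$.
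\item[ii.] We have $d_{Spec}(C)\le m\,d(L_\Omega)$. If $1\le a\le m$ and $L_P=\F^\ell$ whenever $|P|=a$, then $d_{Spec}(C)\le a$.
\end{itemize}
\end{cor}

\begin{proof}
In (i), the sum $L_{K_\gamma}$ is direct, so the codes $L_P$ with $P\subset K_\gamma$ and $|P|=k-1$ have zero intersection. These sets satisfy $\delta_k(P)=k$. Hence $B_{\gamma,a}=\{\mathbf0\}$ for $a<k$, while $B_{\gamma,k}=L_{K_\gamma}$.

For (ii), we use $d_{Spec}(C)\le a\,d(B_{\lambda,a})$. The first claim is the case $a=m$. The second holds because $\delta_m(P)>a$ forces $|P|\ge a$, so that $B_{\lambda,a}=\F^\ell$.
\end{proof}

\section{Limits of spectral bounds for quasi-twisted codes}\label{limits}

Throughout this section, $1\le r<\ell$ and
\[
N=\ell-r+1,\qquad t=\lfloor(\ell-1)/r\rfloor,\qquad w(k)=k(\ell-kr+1).
\]
For a set $J$ of coordinates, $E_J$ is the span of the unit vectors $\mathbf e_j$ with $j\in J$. We write $a^+=\max\{a,0\}$.

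\subsection{Large alphabets}

Here $m$, $\ell$ and $r$ are fixed, and implied constants depend only on them. We assume that $r\ge2$ or $m\le\ell$. Since $N\ge r(t-1)+2$, either assumption gives
\begin{equation}\label{2t}
\min\{m,2t\}\le N.
\end{equation}
Let $\K$ be the algebraic closure of $\Fq$. We need three standard facts.
\begin{itemize}
\item Rado's theorem \cite{R}. Given subspaces $Y,Z_1,\dots,Z_n$, one can choose $\bz_i\in Z_i$ linearly independent modulo $Y$ if and only if $\dim(Y+\sum_{i\in I}Z_i)\ge\dim Y+|I|$ for all $I$.
\item K\"onig's theorem. If some entries of a matrix are zero and the others may be chosen freely, then its largest possible rank is the least number of rows and columns that cover the free entries.
\item The Schwartz--Zippel lemma \cite{S}. A nonzero polynomial of degree $D$ over $\K$ vanishes on at most a fraction $D/q$ of the points with coordinates in $\Fq$.
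\end{itemize}

We first describe the profile of a typical code. Call a list $Q_1,\dots,Q_n$ of subsets of $\Omega$, with repetitions allowed, \emph{admissible} if
\begin{equation}\label{adm}
|I|+r\,\Bigl|\bigcap_{i\in I}Q_i\Bigr|\le\ell\qquad\text{for all nonempty }I\subseteq\{1,\dots,n\}.
\end{equation}
This forces $n\le\ell$ and $|Q_i|\le t$. It is a block version of the zero pattern condition of \cite{DSY}, and Lemma \ref{reg lemma} follows the approach of \cite{BGM}.

\begin{defn}
A matrix $G\in R^{r\times\ell}$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\rk G_P=\min\{\ell,r|P|\}$ for every $P\subseteq\Omega$.
\item[(R2)] For every admissible list $Q_1,\dots,Q_n$ and every set $J$ of $\ell-n$ coordinates, there are vectors $\bv_i\in\K^\ell$ with $G_{Q_i}\bv_i^\top=\mathbf0$ that are linearly independent modulo $E_J$.
\end{itemize}
\end{defn}

\begin{lem}\label{reg lemma}
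If $G$ is regular, then every intersection $L=L_{P_1}\cap\dots\cap L_{P_s}$ is zero or MDS, and its dimension depends only on $\ell$, $r$ and $P_1,\dots,P_s$. In particular, any two regular matrices generate twins.
\end{lem}

\begin{proof}
Let $n$ be the greatest length of an admissible list whose members are among the $P_i$. The space $L^\perp=\sum_i\V_{P_i}$ has a basis of vectors $\bv_i\in\V_{Q_i}$, with each $Q_i$ among $P_1,\dots,P_s$. For nonempty $I$ and $T=\bigcap_{i\in I}Q_i$, the vectors $\bv_i$ with $i\in I$ lie in $\V_T$, which has dimension $(\ell-r|T|)^+$ by (R1). So this list is admissible, and $\dim L^\perp\le n$.

By (R2), $L^\perp+E_J$ is the whole space whenever $|J|=\ell-n$. Hence $\dim L=\ell-n$, and no nonzero word of $L$ has $\ell-n$ zeros. The last claim follows from \eqref{descent}.
\end{proof}

It now suffices to find a regular matrix whose first row is light. The next definition lists what we need from that row.

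\begin{defn}
For $\bc\in R^\ell$ and $T\subseteq\Omega$, let $U_T\subseteq\K^\ell$ be the span of the vectors $\bc(\beta)$ with $\beta\in T$. We call $\bc$ \emph{spread} if
\begin{itemize}
\item[(S1)] $\dim U_T=|T|$ whenever $|T|\le N$, and
\item[(S2)] $d(U_T)\ge\ell-r|T|+1$ whenever $1\le|T|\le t$.
\end{itemize}
\end{defn}

\begin{prop}\label{plant}
Let $\bc\in R^\ell$ be spread. A matrix in $R^{r\times\ell}$ with first row $\bc$ and uniformly random other rows is regular with probability $1-O(1/q)$. So is a uniformly random matrix in $R^{r\times\ell}$.
\end{prop}

\begin{proof}
Regularity consists of $O(1)$ conditions. For each one, we find a polynomial $F$ of degree at most $\ell^2$ in the coefficients of $G$ such that $F(G)\ne0$ implies the condition. We also find a matrix $G^0$ with first row $\bc$ and $F(G^0)\ne0$. Both claims then follow from the Schwartz--Zippel lemma. The other rows of $G^0$ may have coefficients in $\K$, so their values on $\Omega$ can be prescribed freely.

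For (R1), it is enough to treat $|P|\le t+1$, since $r(t+1)\ge\ell$. The vectors $\bc(\beta)$ with $\beta\in P$ are then independent by (S1) and \eqref{2t}. So the other rows can be chosen to give the required rank, and we take $F$ to be a minor.

For (R2), fix $Q_1,\dots,Q_n$ and $J$. We choose the vectors $\bv_i\in U_{Q_i}^\perp$ first and the matrix $G^0$ afterwards. By (S1) and \eqref{2t}, any $2t$ or fewer of the $\bc(\beta)$ are independent. In particular, $U_Q\cap U_{Q'}=U_{Q\cap Q'}$ whenever $|Q|,|Q'|\le t$.

\emph{Step 1: the $\bv_i$ can be made independent modulo $E_J$.} Let $I\ne\emptyset$ and $T=\bigcap_{i\in I}Q_i$. Then $\sum_{i\in I}U_{Q_i}^\perp=U_T^\perp$ and $\dim(E_J+U_T^\perp)=\ell-h$, where $h$ is the dimension of the subcode of $U_T$ that vanishes on $J$. By Rado's theorem, we need $\ell-h\ge|J|+|I|$. This is clear if $h=0$. If $h>0$, then (S2) and the Singleton bound for this subcode, shortened to length $\ell-|J|$, give $h\le r|T|-|J|$. The inequality then follows from \eqref{adm}.

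\emph{Step 2: a rank condition.} Let $Q$ be a member of the list, let $\emptyset\ne T\subseteq Q$, and put $I_T=\{i:T\subseteq Q_i\}$. Consider the matrix $M=(\bv_i\cdot\bc(\beta))_{i\in I_T,\,\beta\in Q}$. We claim that some choice of $\bv_i\in U_{Q_i}^\perp$ gives
\begin{equation}\label{rank}
\ell-|I_T|+\rk M\ge|Q|+(r-1)|T|.
\end{equation}
The entries with $\beta\in Q_i$ are zero. The others are free, because $|Q\cup Q_i|\le2t$. Take a smallest cover of the free entries, and let $I'$ and $T'$ be the sets of rows and columns that it omits. The columns in $T$ contain no free entry, so $T\subseteq T'$. Also $T'\subseteq Q_i$ for all $i\in I'$. Hence $|I'|+r|T'|\le\ell$, by \eqref{adm} if $I'\neq\emptyset$ and by $r|Q|<\ell$ otherwise. By K\"onig's theorem, we can make the left side of \eqref{rank} equal to
\[
\ell-|I'|+|Q|-|T'|\ \ge\ |Q|+(r-1)|T'|,
\]
which proves the claim.

The conditions of Steps 1 and 2 define finitely many nonempty Zariski-open subsets of the vector space $\prod_iU_{Q_i}^\perp$. We fix $(\bv_1,\dots,\bv_n)$ in their intersection.

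\emph{Step 3: the matrix $G^0$.} Let $Z_\beta$ be the space of vectors orthogonal to all $\bv_i$ with $\beta\in Q_i$. We take the last $r-1$ rows of $G^0(\beta)$ from $Z_\beta$, so that $G^0_{Q_i}\bv_i^\top=\mathbf0$ for all $i$. Since the $\bv_i$ are independent, $\sum_{\beta\in T}Z_\beta=\{\bv_i:i\in I_T\}^\perp$. Therefore $\dim(U_Q+\sum_{\beta\in T}Z_\beta)$ is the left side of \eqref{rank}.

Apply Rado's theorem with $Y=U_Q$ and with $r-1$ copies of each $Z_\beta$, $\beta\in Q$. It shows that the rows can be chosen so that $G^0_Q$ has full row rank. This is a nonempty open condition on $\prod_\beta Z_\beta^{r-1}$, so it can be met for all members $Q$ of the list at once.

\emph{Step 4: the polynomial $F$.} Append constant rows to $G^0_{Q_i}$ to get an $(\ell-1)\times\ell$ matrix whose kernel is spanned by $\bv_i$. Append the same rows to $G_{Q_i}$, and let $\bv_i(G)$ be the vector of signed maximal minors of the result. Then $G_{Q_i}\bv_i(G)^\top=\mathbf0$ for every $G$, and $\bv_i(G^0)$ is a nonzero multiple of $\bv_i$. We let $F$ be the determinant with rows $\bv_1(G),\dots,\bv_n(G)$ and $\mathbf e_j$, $j\in J$.
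\end{proof}

For prime $m$ we also use Chebotarev's theorem (see \cite{T}): if $\zeta$ is a complex primitive $m$th root of unity, then all minors of $(\zeta^{ab})_{0\le a,b<m}$ are nonzero. These minors are algebraic integers. So the same statement holds in every characteristic other than $m$ that divides none of their norms. We call such a characteristic \emph{good} for $m$; all but finitely many are good.

\begin{lem}\label{light}
For all sufficiently large $q$, there is a spread word of weight at most $\max_{1\le k\le m}w(k)$. If moreover $m$ is prime and the characteristic is good for $m$, there is one of weight at most $\max\{w(1),w(m)\}$.
\end{lem}

\begin{proof}
Split the coordinates $0,\dots,N-1$ into $r$ intervals, possibly empty, whose sizes $n_1,\dots,n_r$ differ by at most one. In an interval $\{b,\dots,b+n-1\}$, let $\mu=b+\lfloor n/2\rfloor$ and put
\[
W_j=\{j,\dots,\mu-1\}\ \text{ for } j<\mu,\qquad W_j=\{\mu,\dots,j\}\ \text{ for } j\ge\mu .
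\]
Let $c_j(x)=\sum_{i\in W_j}a_{ij}x^i$ for $j<N$, and let the last $r-1$ coordinates of $\bc$ be zero. We show that the minors needed for (S1) and (S2) are nonzero polynomials in the $a_{ij}$. For large $q$, the Schwartz--Zippel lemma then gives values in $\Fq$ that make $\bc$ spread.

Since $j\in W_j$, we may specialize to $c_j(x)=x^j$. This gives a Vandermonde minor and settles (S1).

For (S2), let $|T|=k\le t$. We must show that any $rk$ columns of $(c_j(\beta))_{\beta\in T,\,j}$ have rank $k$. At least $r(k-1)+1$ of them have $j<N$, so $k$ of them lie in one interval. Among these $k$ columns, the $i$th one to the left of $\mu$, counted outwards, has $\mu-i\in W_j$. Likewise, the $i$th one at or to the right of $\mu$ has $\mu+i-1\in W_j$. So they specialize to monomials with $k$ consecutive exponents, and the minor becomes a nonzero multiple of a Vandermonde determinant.

In an interval of size $n$, exactly $(n-2a+2)^+$ of the sets $W_j$ have at least $a$ elements. As the sizes $n_i$ differ by at most one, the total over all intervals is $(N-(2a-2)r)^+=(w(a)-w(a-1))^+$. These differences decrease with $a$, so
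\[
\wt(\bc)\le\sum_{j<N}\min\{m,|W_j|\}=\sum_{a=1}^m\bigl(w(a)-w(a-1)\bigr)^+=\max_{1\le k\le m}w(k).
\]

In the prime case, take $W_j=\{j\}$ for the first $m$ coordinates of each interval (or all of them, if there are fewer), and $W_j=\{j,\dots,j+m-1\}$ for the rest. The proof of (S1) is unchanged. Any $k\le m$ columns of one interval specialize to monomials whose exponents are distinct modulo $m$. As $\Omega$ is a coset of the group of $m$th roots of unity, Chebotarev's theorem gives (S2). If $N\le mr$, the weight is at most $N=w(1)$. Otherwise every $n_i\ge m$, and the weight is at most $\sum_im(n_i-m+1)=w(m)$.
\end{proof}

\begin{thm}\label{main}
Fix $m\ge2$ and $1\le r<\ell$, with $r\ge2$ or $m\le\ell$. With probability $1-O(1/q)$, a random $r$-generator $\lambda$-QT code $C\subseteq R^\ell$ has the following properties.
\begin{itemize}
\item[i.] $C$ is an $[m\ell,\,mr,\,m(\ell-r)+1]_q$ code.
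\item[ii.] $d_J(C)=w(1)$. If $\ell\ge mr$, then $d_{Spec}(C)=w(m)$, and otherwise $d_{Spec}(C)\le\lceil\ell/r\rceil$.
\item[iii.] Both $d_{Prof}(C)$ and $d_{Cos}(C)$ lie between $\max_{k\mid m}w(k)$ and $\max_{1\le k\le m}w(k)$.
\item[iv.] If $m$ is prime and the characteristic is good for $m$, then $d_{Prof}(C)=\max\{d_J(C),d_{Spec}(C)\}$.
\end{itemize}
\end{thm}

\begin{proof}
The shifts of the rows of $G$ form an $mr\times m\ell$ generator matrix of $C$. Each entry is a coefficient of $G$ times $1$ or $\lambda$, and no coefficient occurs twice in a row or a column. Treat the coefficients as variables. If a variable $z$ occurs $n\geq1$ times in a square submatrix, then the coefficient of $z^n$ in its determinant is a nonzero multiple of the complementary minor. By induction, all minors are nonzero polynomials, and (i) follows from the Schwartz--Zippel lemma.

By Lemma \ref{light} and Proposition \ref{plant}, we may assume that $q$ is large and $G$ is regular. Then every nonzero $L_P$ is MDS of dimension $\min\{\ell,r|P|\}$. This gives $d_J(C)=w(1)$, and Corollary \ref{coset cor}(ii) gives the upper bounds on $d_{Spec}(C)$. If $\ell\ge mr$, apply Theorem \ref{GSB} to $(\Omega,\infty)$ and all pairs $(P,m)$ with $|P|=m-1$. The sum $L_\Omega$ is direct, so these eigencodes have zero intersection. The estimate is therefore $m\,d(\EC_\Omega)=w(m)$, which proves (ii).

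If $k\mid m$ and $kr\le\ell$, then Corollary \ref{coset cor}(i) gives $d(C')\ge d_k(C')\ge w(k)$ for every twin $C'$ of $C$, including $C$ itself. If $kr>\ell$, then $w(k)\le0$. This proves the lower bounds in (iii).

Let $\bc$ be a word from Lemma \ref{light}. By Proposition \ref{plant}, it is the first row of a regular matrix. By Lemma \ref{reg lemma}, this matrix generates a twin $C'$ of $C$, and $d_{Cos}(C')=d_{Cos}(C)$. Since $d(C')\le\wt(\bc)$, the upper bounds in (iii) follow. In the prime case we get $d_{Prof}(C)\le\max\{w(1),w(m)\}$, which together with (ii) gives (iv).
\end{proof}

\begin{cor}\label{main cor}
Let $C$ be as in Theorem \ref{main}, and let $k_0=\min\{m,\lfloor(\ell+r)/(2r)\rfloor\}$.
\begin{itemize}
\item[i.] If $k_0$ divides $m$, then $d_{Prof}(C)=d_{Cos}(C)=w(k_0)$.
\item[ii.] If $r/\ell>1/3$, then $d_{Prof}(C)=d_J(C)=\ell-r+1$.
\item[iii.] We have $d_{Spec}(C)>d_J(C)$ if and only if $r/\ell\le1/(m+1)$.
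\end{itemize}
\end{cor}

\begin{proof}
Since $w(k)-w(k-1)=\ell+1-(2k-1)r$, the maximum of $w$ on $\{1,\dots,m\}$ is attained at $k_0$, and $k_0=1$ if $\ell<3r$. For (iii), use $\lceil\ell/r\rceil\le\ell-r+1$ and $w(m)-w(1)=(m-1)(\ell+1-(m+1)r)$.
\end{proof}

\begin{rem}
The twin $C'$ shares more than the profile with $C$. All corresponding intersections of the codes $L_P$ over $\F$ are zero or MDS of equal dimension. So their weight distributions and generalized Hamming weights do not give a better bound either.

If $m\le N$, one can even take $C'=CA$ with $A\in GL_\ell(\Fq)$, so that the two systems of eigenspaces differ by a single change of basis. Indeed, the array $\bc$ has rank $m$ by (S1), and so does the first row $\bg$ of $G$ with probability $1-O(1/q)$. Choose $A$, depending only on $\bg$, with $\bg A=\bc$. Then $GA$ is distributed as in Proposition \ref{plant}.
\end{rem}

\begin{rem}\label{one gen}
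In the excluded case $r=1$, $m>\ell$, parts (i)--(iii) of Theorem \ref{main} hold with the weaker upper bound $2\ell(\ell-1)$ in (iii). To see this, let each $c_j(x)$ range over the polynomials of degree less than $2(\ell-1)$. Its values at any $2(\ell-1)$ points are free, which settles (R1). For (R2), let $j_1,\dots,j_n$ be the coordinates outside $J$, make $c_{j_i}$ vanish on $Q_i$, and take $\bv_i=\mathbf e_{j_i}$. For a member $Q$ of the list, the remaining entries of $(c_j(\beta))_{\beta\in Q,\,j}$ are free. By \eqref{adm}, every nonempty set $T$ of rows has free entries in at least $|T|$ columns. So K\"onig's theorem gives full row rank on a nonempty open set, and Step 4 of Proposition \ref{plant} applies as before.
\end{rem}

\subsection{Fixed alphabets}

We now fix $q$, $\lambda$, $\ell$ and $r$, and let $m$ grow. Let $e=e(m)$ be the least degree of a nonlinear irreducible factor of $x^m-\lambda$, and let $h(x)$ be the product of its linear factors. The roots in $\Fq$, if there are any, form a coset of a subgroup of $\Fq^*$. So $h$ is $1$ or a binomial. The next lemma replaces the Schwartz--Zippel lemma.

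\begin{lem}\label{frob}
Let $T\subseteq\Omega\setminus\Fq$ with $|T|\le3$, and let $(a_{ij})$ be a uniformly random matrix over $R$ with $n$ columns. Let $F$ be a nonzero polynomial over $\F$ in variables $X_{ij\beta}$, $\beta\in T$, that is affine in the variables of each column $j$. Then $F$ vanishes at $X_{ij\beta}=a_{ij}(\beta)$ with probability at most $nq^{-e/3}$.
\end{lem}

\begin{proof}
By induction on $n$, it is enough to treat a nonconstant affine function of one column. Conditioning on all entries but one, we must show that $\varphi(a)=\sum_{\beta\in T}y_\beta a(\beta)$ takes each value with probability at most $q^{-e/3}$, when the $y_\beta\in\F$ are not all zero.

Let $\kappa$ be the rank of the $\Fq$-linear map $\varphi:R\to\F$. The maps $a\mapsto\varphi(a)^{q^j}=\sum_\beta y_\beta^{q^j}a(\beta^{q^j})$ vanish on $\ker\varphi$, so they span an $\F$-space of dimension at most $\kappa$. The evaluation maps at the points of $\Omega$ are linearly independent over $\F$. Each of our maps involves at most three of them, and together they involve at least $e$. Hence $3\kappa\ge e$.
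\end{proof}

\begin{thm}\label{fixed}
Fix $q$, $\lambda$ and $r<\ell<3r$, and let $m\to\infty$ through values with $e(m)/\log m\to\infty$. There is $\varepsilon>0$ such that, with probability tending to one, a random $r$-generator $\lambda$-QT code $C\subseteq R^\ell$ satisfies
\[
d(C)>\varepsilon m\qquad\text{and}\qquad d_{Prof}(C)\le2(\ell-r+1).
\]
If moreover $x^m-\lambda$ has no root in $\Fq$, then $d_{Prof}(C)=d_J(C)=\ell-r+1$ with probability tending to one.
\end{thm}

\begin{proof}
We may assume that $e>\ell$. Let $\bc=(1,x,\dots,x^{N-1},0,\dots,0)$. Form $G'$ from $G$ by replacing the first row $\bg$ with the word $\bg'$ that is congruent to $\bg$ modulo $h$ and to $\bc$ modulo $(x^m-\lambda)/h$. The code $C'$ generated by $G'$ contains the nonzero word $h\bg'=h\bc$. So $d(C')\le2N$, and $d(C')\le N$ if $h=1$.

We claim that, with probability tending to one,
\begin{equation}\label{general position}
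\rk(G_TY^\top)=\rk(G'_TY^\top)=\min\{n,r|T|\}
\end{equation}
for all $T\subseteq\Omega\setminus\Fq$ and all $n\times\ell$ matrices $Y$ of rank $n$ over $\Fq$. Since $3r>\ell$, it is enough to treat $1\le|T|\le3$.

Let $\mathcal Y$ be the space of polynomials $\bc(x)\cdot\mathbf y\in\Fq[x]$, with $\mathbf y$ in the row space of $Y$. It has dimension at least $n-r+1$. Its nonzero members have degree less than $N\le 2r$, and they have no root in $T$ because $e>\ell$. If $n\ge r$, then $\mathcal Y\ne\{0\}$. If $n\ge2r$, then $\mathcal Y$ and $x\mathcal Y$ have dimension at least $r+1$ inside a space of dimension $2r+1$, so $\mathcal Y$ contains $f$ and $xf$ for some $f\neq0$. It follows that the rows $\bc(\beta)Y^\top$, $\beta\in T$, have rank $\rho\ge\min\{|T|,\lfloor n/r\rfloor\}$. This gives $\rho+(r-1)|T|\ge\min\{n,r|T|\}$.

Hence some maximal minor of $G'_TY^\top$ is a nonzero polynomial in the entries of its other rows. These entries are values of the last $r-1$ rows of $GY^\top$, which is a uniformly random matrix over $R$. By Lemma \ref{frob}, the minor vanishes with probability at most $\ell q^{-e/3}$. The same lemma applies directly to $G_TY^\top$. There are $O(m^3)$ pairs $(T,Y)$, so the claim follows.

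Assume \eqref{general position}. Write $P=S\cup T$, with $S=P\cap\Fq$ and $T=P\setminus\Fq$. The space $\V_S$ is the same for $C$ and $C'$, and it has a basis in $\Fq^\ell$. So for any subspace $X\subseteq\F^\ell$ with a basis in $\Fq^\ell$, both codes satisfy
\[
\dim(\V_P\cap X)=\bigl(\dim(\V_S\cap X)-r|T|\bigr)^+ .
\]
Taking $X=E_J$ for all $J$, we see that $L_P$ has the same dimension and distance for both codes. Taking $X=\bz^\perp$ for $\bz\in\Fq^\ell$, we see that their eigencodes are equal, because $\bz\in\EC_P$ exactly when $\V_P\cap\bz^\perp=\V_P$. Thus $C'$ is a twin of $C$. If $h=1$, then every $L_\beta$ is MDS of dimension $r$, so $d_J(C)=N$. This proves the statements on $d_{Prof}(C)$.

The estimate for $d(C)$ is a standard count (cf.\ \cite{BM}). Choose $0<\varepsilon<1/q$ with $\ell H_q(\varepsilon/\ell)\le1/2$, where $H_q$ is the $q$-ary entropy function. Let the entries of a nonzero $\mathbf u\in R^r$ generate an ideal $I$ of dimension $n$. Then $\mathbf uG$ is uniform in $I^\ell$, and a word of $I^\ell$ is determined by any $n$ cyclically consecutive rows.

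If the check polynomial of $I$ divides $h$, then $n<q$ and every nonzero word of $I^\ell$ has weight at least $m/n>\varepsilon m$. For the other ideals, note that a word of weight at most $\varepsilon m$ has $n$ cyclically consecutive rows with at most $\varepsilon n$ nonzero entries. So $I^\ell$ contains at most $mq^{n/2}$ such words, and there are at most $q^{nr}$ choices of $\mathbf u$. Summing over these ideals, the probability that $d(C)\le\varepsilon m$ is at most
\[
\sum_Imq^{-(\dim I)/2}\le m\,2^q\bigl((1+q^{-e/2})^m-1\bigr),
\]
which tends to zero.
\end{proof}

\begin{rem}
The simulations in \cite{O} use $q=3$, $\lambda=2$ and $m=4$. For this $q$ and $\lambda$ and for $m=2^a\geq4$, all irreducible factors have degree $m/2$, so the exact statement of Theorem \ref{fixed} applies as $a$ grows. For $\lambda=1$ and prime $m>q$, the degree $e(m)$ is the order of $q$ modulo $m$. The primes with $e(m)\le y$ divide $\prod_{i\le y}(q^i-1)$, so there are $O(y^2)$ of them. Hence the theorem applies along a set of primes of density one, for every $q$.
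\end{rem}

\section{Examples and comparison results}\label{examples}

Twins with different distances already occur among the smallest ternary codes simulated in \cite{O}.

\begin{ex}
Let $q=3$, $\lambda=2$ and $(m,\ell)=(4,2)$, so that $\Omega=\{\pm1\pm i\}\subset\F_9$ with $i^2=-1$. Let $C$ and $C'$ be generated by $(1,a(x))$ and $(1,x)$, where $a(x)=x+x^2+x^3$. Since $a(1+i)=-1-i$ and $a(-1-i)=1-i$, the polynomial $a$ permutes $\Omega$. For both codes, each $L_\beta$ is therefore a $[2,1,2]$ code with $\EC_{\{\beta\}}=\{\mathbf0\}$, and $L_P=\F_9^2$ for $|P|\ge2$. So they are twins. Both $a$ and $a^{-1}=-x+x^2-x^3$ have weight $3$, which gives $d(C)=4$. On the other hand, $d_{Prof}(C)=d_J(C)=d(C')=2$.
\end{ex}

The next family shows that the coset bound can exceed both earlier bounds by an unbounded factor.

\begin{ex}
Let $q$ be odd, $m=\ell=q-1$ and $\lambda\ne1$. Each $a-x$ with $a\in\Fq^*$ is a unit of $R$. Let $C$ be generated by the single word $\bigl((a-x)^{-1}\bigr)_{a\in\Fq^*}$. Every $G_P$ is a Cauchy matrix, so $L_P$ is MDS of dimension $|P|$. Corollary \ref{coset cor} with $k=(q-1)/2$ gives
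\[
d_{Spec}(C)\le q-1=d_J(C),\qquad d_{Cos}(C)\ge(q^2-1)/4 .
\]
\end{ex}

Table \ref{table} lists the values given by Theorem \ref{main} and Corollary \ref{main cor} for $m=12$ and $\ell=24$. In every column $k_0$ divides $m$, so the coset bound is the best possible profile bound.

\begin{table}[ht]
\caption{The bounds for almost all $r$-generator QT codes with $m=12$ and $\ell=24$ over a large field.}\label{table}
\centering
\begin{tabular}{c|c|c|c|c|c|c}
\hline
$r$ & 1 & 2 & 3 & 4 & 6 & 12\\
\hline
$d_{Spec}$ & 156 & 12 & $\le8$ & $\le6$ & $\le4$ & $\le2$\\
$d_J$ & 24 & 23 & 22 & 21 & 19 & 13\\
$d_{Cos}=d_{Prof}$ & 156 & 78 & 52 & 39 & 26 & 13\\
$d(C)$ & 277 & 265 & 253 & 241 & 217 & 145\\
\hline
\end{tabular}
\end{table}

The advantage of $d_{Spec}$ over $d_J$ observed in \cite{O} also disappears when only the index grows. Fix $q$ and $m$, let $r/\ell\to\rho$ with $1/m<\rho<1$, and put $k=\lfloor1/\rho\rfloor+1$. For $|P|=k$, the columns of $G_P$ are independent and uniform in an $\Fq$-space that spans $\F^{kr}$. So each of them lies in a given $\F$-subspace of dimension $j$ with probability at most $q^{j-kr}$. Summing over $j<\ell$, we find that $L_P\ne\F^\ell$ with probability less than $q^{\ell-kr}$. By Corollary \ref{coset cor}(ii), $d_{Spec}(C)\le k$ with probability tending to one. The constituents, however, are random linear codes, so $d_J(C)$ grows linearly in $\ell$ by the Gilbert--Varshamov argument.

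We have not determined $d_{Prof}$ exactly in every case. Over large fields, the two sides of \eqref{intro eq} may differ when $m$ is composite and not divisible by $k_0$, and for $r=1$ and $m>\ell$ we only have Remark \ref{one gen}. Over a fixed field, rates up to $1/3$ are not covered, and the factor $2$ in Theorem \ref{fixed} may not be optimal.

\end{document}
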